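\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\sumk}{\sum_{i=1}^k}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}

\title{Testing homogeneity of effect sizes from many sparse binomial studies: optimal rates and untestable scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of whether $k$ two-arm studies with binary outcomes share a common effect $g(p_i)-g(q_i)$, when $k$ is large and the baseline risks are unknown and unrelated. Heterogeneity is measured by the noncentrality of Cochran's statistic, whose detection boundary for normal data is $\sqrt k$. For fixed sample sizes, we determine the minimax boundary for every analytic link $g$, locally around all but finitely many risk values. It is either $k^{1-1/(2r)}$ for an odd integer $r$, or $k$, in which case no test is uniformly consistent. All these cases occur. The boundary is $\sqrt k$ exactly when $g$ is, up to constants, a rational function, its logarithm or its arctangent, with degree at most half the smaller arm. We also treat rare events and unbalanced studies. Two subjects per arm give the boundary $\sqrt k$ for the risk difference, risk ratio and odds ratio. For the probit and arcsine differences, and for the hazard ratio at a fixed risk level, order $\log k$ expected events per study are necessary and sufficient. With $o(\log k)$ events the boundary is $k^{1-o(1)}$.
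\\
\noindent{\bf keywords}: effect size; homogeneity; meta-analysis; minimax testing; sparse data
\end{abstract}

\section{Introduction}

A meta-analysis of binary outcomes chooses a scale for the treatment effect and then asks whether the studies agree on that scale. The usual test is that of Cochran (1954), which is unreliable when there are many studies with few events each. For the proportions in a single arm, Park (2017) replaced it by an unbiased estimator of the squared distance from homogeneity. The resulting tests work as the number of studies $k$ grows, even if the sample sizes stay bounded. Kania et al.\ (2025) obtained minimax rates for the single-arm problem with random effects and equal sample sizes.

The decision to pool, however, concerns a contrast between two arms, and each study then brings its own unknown baseline risk. Tests for many $2\times2$ tables have been developed one scale at a time. See Liang and Self (1985) for the odds ratio, Lipsitz et al.\ (1998) and Park and Gauran (2018) for the risk difference, and Lui and Kelly (2000) for the risk ratio. Other scales are also in use. The probit difference is the standardized mean difference of a latent normal response, the complementary log-log difference is a log hazard ratio, and R\"ucker et al.\ (2009) proposed the arcsine difference specifically for rare events. Poole et al.\ (2015) and Ding and VanderWeele (2015) observed that the power of homogeneity tests depends on the scale. This leads to our question: on which scales can homogeneity be tested from many sparse studies, and how well?

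Our main results, Theorems \ref{thm:all} and \ref{thm:rational}, answer this for fixed sample sizes and all analytic links, on short ranges of risks. The detection boundary can only be one of
\[
k^{1/2},\quad k^{5/6},\quad k^{9/10},\quad k^{13/14},\quad\ldots,\quad\mbox{or}\quad k,
\]
and two algebraic properties of the link decide which. The probit, arcsine and hazard ratio scales fall in the last class. On these scales some fixed amount of heterogeneity per study escapes every test, however many studies are collected. Theorems \ref{thm:upper} and \ref{thm:lower} allow rare events and arbitrarily unequal study sizes. They show that the obstruction disappears at order $\log k$ expected events per study, and not earlier.

The closest results on the role of the link come from panel data. Chamberlain (2010), Bonhomme (2012) and Davezies et al.\ (2020) assume a common effect and study its identification through statistics whose mean is zero for every baseline. A test of homogeneity needs in addition that the mean be positive at every other effect. McCormack (2025) uses polynomials with such a sign condition to study unbiased tests for one multinomial sample. These papers do not give detection boundaries. Our proofs use polynomial approximation and its duality with moment matching, as in Lepski et al.\ (1999), Cai and Low (2011) and Wu and Yang (2016). The new step is to let the common effect tend to zero. The branches of the complexified null curve then merge, and their number determines the rate.

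Section 2 states the problem and the results. Section 3 applies them to particular effect sizes, and Section 4 concludes. Proofs are in the Appendix.

\section{Testing the homogeneity of effect sizes with sparse data}

We observe independent $X_i\sim Binomial(n_i,p_i)$ and $Y_i\sim Binomial(m_i,q_i)$ for $1\le i\le k$. A {\it link} is a real-analytic function $g$ on $(0,1)$ with $g'>0$. Put $h=1/g'$ and $\xi_i=g(p_i)-g(q_i)$. The hypothesis is
\[
H_0:\ \xi_1=\cdots=\xi_k ,
\]
with the common value unspecified. The risks $p_i,q_i$ are arbitrary points of a known interval $I=[\rho,\kappa\rho]\subset(0,1)$, where $\kappa>1$. We measure heterogeneity by the population version of Cochran's statistic,
\[
\Delta=\min_{\xi}\sumk w_i(\xi_i-\xi)^2,\qquad
\frac1{w_i}=\frac{p_i(1-p_i)}{n_ih(p_i)^2}+\frac{q_i(1-q_i)}{m_ih(q_i)^2}.
\]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The {\it detection boundary} $\Delta_k^*$ is the infimum of those $\delta>0$ for which some test has size at most $\alpha$ and power at least $1-\beta$ whenever $\Delta\ge\delta$. Shrinking $I$ cannot increase $\Delta_k^*$.

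Sample sizes and risks may depend on $k$. We consider two regimes.
\begin{itemize}
\item[(F)] Fixed risk level: $I$ is fixed and $g$ is any link.
\item[(R)] Rare events: $\kappa$ is fixed, $\rho\to0$ with $\log(1/\rho)=O(\log k)$, and $g$ is the identity, log, logit, probit or arcsine link.
\end{itemize}
The number $\lambda_i=\rho\min(n_i,m_i)$ is, up to the factor $\kappa$, the expected count in the smaller arm. Positive constants $c,C$ may change from line to line. They may depend on $g,\kappa,\alpha,\beta$ and on quantities declared fixed, but not on $k$. We write $a\asymp b$ for $cb\le a\le Cb$. All statements are for sufficiently large $k$.

It is convenient to rescale. Let $x_i=p_i/\rho$, $y_i=q_i/\rho$ and
\[
H(y)=\frac{h(\rho y)}{h(\rho)},\qquad G(y)=\int_1^y\frac{du}{H(u)},\qquad
\theta_i=G(x_i)-G(y_i)=\frac{h(\rho)}{\rho}\,\xi_i .
\]
In both regimes $H$ and $1/H$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[1,\kappa]$. Indeed, in (R) the function $H$ tends to $1,y,y,y,\sqrt y$ for the five links; for the probit see (\ref{eq:probit}). Hence
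\begin{equation}
\Delta\asymp\min_\theta\sumk\lambda_i(\theta_i-\theta)^2. \label{eq:Delta}
\end{equation}

\subsection{New Tests}

Consider one study and drop the index $i$. Let $P(x,y)$ be a polynomial of degree at most $n$ in $x$ and $m$ in $y$. Define $\widehat P$ by replacing each monomial $x^ay^b$ with
\[
\frac{(X)_a(Y)_b}{\rho^{a+b}(n)_a(m)_b},\qquad (z)_a=z(z-1)\cdots(z-a+1).
\]

\begin{lemma}\label{lem:var}
Let $P_{ab}$ be the Taylor coefficients of $P$ at the true point $(x,y)$. Then $E\widehat P=P(x,y)$ and, with $0^0=1$,
\[
\Var(\widehat P)\le\sum_{a+b\ge1}P_{ab}^2\Big(\frac{\kappa a}{\lambda}\Big)^a\Big(\frac{\kappa b}{\lambda}\Big)^b .
\]
\end{lemma}
\begin{proof}
Write $X=\sum_jZ_j$ with Bernoulli $Z_j$. Then $(X)_a/\{\rho^a(n)_a\}$ is the average of $\prod_j(Z_j/\rho)$ over subsets of size $a$. Let $U_a$ be the same average of $\prod_j(Z_j/\rho-x)$, and define $U_b'$ from $Y$ likewise. Expanding the products gives $\widehat P=\sum P_{ab}U_aU_b'$. The terms are orthogonal, and $EU_a^2=\{x(1-\rho x)/\rho\}^a/\binom na\le(\kappa a/\lambda)^a$.
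\end{proof}

Our tests use polynomials $Q_{it}=A_i-tB$ that vanish, exactly or nearly, on the curves of constant effect. For the three standard measures take
\[
(A_i,B)=(x-y,\,1),\qquad (x,\,y),\qquad \big(x(1-\rho y),\,y(1-\rho x)\big)
\]
for the risk difference, risk ratio and odds ratio. Let $\mathcal T$ be the range of $A_i/B$ on $[1,\kappa]^2$, and put $b_k=0$.

For a general link, let $G_D$ be the Chebyshev series of $G$ on $[1,\kappa]$ truncated at degree $D$. For small constants $c_0,c>0$ take
\[
A_i=G_{D_i}(x)-G_{D_i}(y),\quad B=1,\quad D_i=\lfloor c_0\lambda_i\rfloor,\quad b_k=\sumk\lambda_ie^{-c\lambda_i},
\]
and let $\mathcal T$ be the range of $G(x)-G(y)$. In either case we reject $H_0$ when
\begin{equation}
\min_{t\in\mathcal T}T(t)>C_0(\sqrt k+b_k),\qquad T(t)=\sumk\lambda_i\widehat{Q_{it}^2}. \label{eq:test}
\end{equation}
Since $T(t)$ is quadratic in $t$, the minimum is explicit. For the risk difference, $T$ is a close relative of the statistic of Park and Gauran (2018).

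\begin{theorem}\label{thm:upper}
In regimes (F) and (R), the test (\ref{eq:test}) has size at most $\alpha$ for a suitable constant $C_0$, and it attains the following bounds.
\begin{enumerate}
\item For the risk difference, risk ratio and odds ratio, $\Delta_k^*\le C\sqrt k$ whenever all $n_i,m_i\ge2$.
\item For a general link and any sample sizes, $\Delta_k^*\le C\big(\sqrt k+\sumk\lambda_ie^{-c\lambda_i}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\subsection{Limits on the Power of All Tests}

We now ask whether the extra sum in Theorem \ref{thm:upper} is needed. Fix a compact interval $I_0$ of positive length inside $(1,\kappa)$ and a constant $K\ge2+\max_{I_0}H$. For a small common effect $\eta>0$, define $s_\eta$ by
\[
G\big(y+\eta s_\eta(y)\big)=G(y)+\eta .
\]
Thus $y+\eta s_\eta(y)$ is the time-$\eta$ flow of $y'=H(y)$, and $s_\eta=H+O(\eta)$. In the coordinates $y$ and $s=(x-y)/\eta$, put
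\[
S=\{y\in I_0,\ |s|\le K\},\qquad\Gamma=\{y\in I_0,\ s=s_\eta(y)\},\qquad F=(s-s_\eta(y))^2 .
\]
We always take $\eta$ so small that $S\subset[1,\kappa]^2$, $K\eta\le1/2$ and $|s_\eta|\le K-1$ on $I_0$.

Let $V$ be a finite-dimensional space of real polynomials containing the constants. Define
\[
\gamma(V)=\inf\{\gamma>0:\ \mbox{some $P\in V$ has $P\le0$ on $\Gamma$ and $P\ge F-\gamma$ on $S$}\}.
\]
Any such $P$ satisfies $|P|\le\gamma$ on $\Gamma$. We mostly use $V_{D,J}=\mathrm{span}\{y^a(x-y)^j:a\le D,\ j<J\}$.

Fix $z_*\in\Gamma$ and a set $\mathcal J$ of studies. Let $L_{i,z}$ be the likelihood ratio of study $i$ at $z=(x,y)$ against $z_*$, and let $\|\cdot\|$ be the $L^2$ norm under $z_*$. Put
\[
e(V)=\max_{i\in\mathcal J}\ \inf_{\widetilde L}\ \sup_{z\in S}\|L_{i,z}-\widetilde L_z\|,
\]
where $z\mapsto\widetilde L_z$ must belong to $V$ for each outcome.

\begin{lemma}\label{lem:prior}
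Let $W=\sum_{i\in\mathcal J}\lambda_i$, and suppose $\rho\max(n_i,m_i)\le\Lambda$ on $\mathcal J$.
\begin{enumerate}
\item There is a constant $c_1>0$ such that $ke(V)^2\le c_1$ and $\Lambda\le c_1\gamma(V)W$ imply $\Delta_k^*\ge c\,\eta^2\gamma(V)W$.
\item For every $u\ge1$,
\[
e(V_{D,J})\le4e^{C\Lambda}(K\eta)^J+4\exp(C\Lambda e^{2u}-uD).
\]
The second term can be omitted if $D\ge n_i+m_i$ on $\mathcal J$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix. \end{proof}

We say that $H$ has $r$ {\it branches separated by $\sigma$} if it continues holomorphically from $I_0$, along $r$ chains of discs, to a common disc on which the continuations differ pairwise by at least $\sigma\in(0,1]$.

\begin{lemma}\label{lem:branch}
If $H$ has $r$ branches separated by $\sigma$, then for $\eta\le c\sigma$ and all $D\ge0$,
\[
\gamma(V_{D,2r})\ge\sigma^CC^{-D-1}.
\]
The constants depend only on $r,K,I_0$, the chains, and a bound for $|H|$ on the chains.
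\end{lemma}
\begin{proof} See Appendix. \end{proof}

\begin{theorem}\label{thm:lower}
Suppose $\lambda_i\ge k^{-1/2}$ for all $i$. In parts 2 and 3 suppose also that $n_i/m_i$ lies in a fixed compact subset of $(0,\infty)$, and fix $\epsilon>0$.
\begin{enumerate}
\item In regimes (F) and (R), $\Delta_k^*\ge c\sqrt k$.
\item In regime (F), if $h$ has at least $r$ distinct branches, then
\[
\Delta_k^*\ge c\Big(\sqrt k+k^{-1/(2r)-\epsilon}\sumk\lambda_ie^{-C\lambda_i}\Big).
\]
\item For the probit and arcsine links in (F) or (R), and the complementary log-log link in (F),
\[
\Delta_k^*\ge c\Big(\sqrt k+k^{-\epsilon}\sumk\lambda_ie^{-C\lambda_i}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

No balance between different studies is assumed. By part 1, the test (\ref{eq:test}) is rate optimal for the three standard measures. Combining Theorems \ref{thm:upper} and \ref{thm:lower} also gives the following threshold.

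\begin{corollary}\label{cor:log}
In the setting of part 3 of Theorem \ref{thm:lower}, let all $\lambda_i\asymp\lambda$, with $\lambda$ bounded away from zero. Then
\[
\Delta_k^*\asymp\sqrt k\ \mbox{ if }\lambda\ge C\log k,\qquad
\Delta_k^*=k^{1-o(1)}\ \mbox{ if }\lambda=o(\log k).
\]
\end{corollary}

\begin{remark}
By part 2 with $r=2$, order $\log k$ is necessary for the rate $\sqrt k$ in (F) whenever $g'$ is multivalued. The priors behind Lemma \ref{lem:prior} draw the small studies independently from one distribution. The difficulty therefore remains if the baselines are random with an unspecified distribution.
\end{remark}

\subsection{Comparison of Powers across Effect Sizes}

Now fix $n_i=n$, $m_i=m$ and $I$. Then $\Delta\le Ck$ at every parameter, so $\Delta_k^*\le Ck$. The relation $\Delta_k^*\asymp k$ means that, for some $c>0$, no sequence of tests is uniformly consistent against $\Delta/k\ge c$. The first of our two conditions is the following.
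\begin{itemize}
\item[(A)] For every sufficiently small $\xi>0$, some nonzero real polynomial of degree at most $n/2$ in $p$ and $m/2$ in $q$ vanishes on the curve $g(p)-g(q)=\xi$.
\end{itemize}
We shall prove that (A) forces $h$ to be algebraic. Let $M(s,q)$ be the irreducible real polynomial with $M(h(q),q)=0$, and let $r$ be its degree in $s$. The second condition concerns a point $q_0\in(0,1)$.
\begin{itemize}
\item[(B)] The number $h(q_0)$ is the only real root of $M(\cdot,q_0)$.
\end{itemize}

\begin{theorem}\label{thm:all}
Let $g$ be any link and let $n,m\ge1$ be fixed.
\begin{enumerate}
\item If (A) fails, then $\Delta_k^*\asymp k$ for every $I$.
\item If (A) holds, then $h$ is algebraic, and all but finitely many $q_0\in(0,1)$ have a neighborhood such that, for every $I$ in that neighborhood,
\[
\Delta_k^*\asymp
\begin{cases}
k^{1-1/(2r)}&\mbox{if (B) holds at $q_0$},\\
k&\mbox{otherwise}.
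\end{cases}
\]
In the first case $r$ is odd.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

The links with the best rate can be listed, together with the exact sample size that each requires. The degree of a rational function in lowest terms is the larger of the degrees of its numerator and denominator.

\begin{theorem}\label{thm:rational}
Condition (A) holds with $r=1$ if and only if
\[
g'=aR',\qquad g'=a\frac{R'}{R}\qquad\mbox{or}\qquad g'=a\frac{R'}{1+R^2}
\]
for a real constant $a$ and a real rational function $R$ with $2\deg R\le\min(n,m)$. For every other link, $\Delta_k^*\ge ck^{5/6}$ on every $I$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\section{Examples}

Table 1 collects the consequences for the effect sizes in common use. Here $\Phi$ is the standard normal distribution function.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Effect size&$h(q)$&$\Delta_k^*$, fixed $n,m\ge2$&Needed for $\sqrt k$\\
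\hline
Risk difference&$1$&$\sqrt k$&$n,m\ge2$\\
Risk ratio&$q$&$\sqrt k$&$n,m\ge2$\\
Odds ratio&$q(1-q)$&$\sqrt k$&$n,m\ge2$\\
Arcsine difference&$2\sqrt{q(1-q)}$&$k$&$\lambda$ of order $\log k$\\
Probit difference&$\Phi'(\Phi^{-1}(q))$&$k$&$\lambda$ of order $\log k$\\
Hazard ratio&$-(1-q)\log(1-q)$&$k$&$\lambda$ of order $\log k$\\
\hline
\end{tabular}
\caption{Detection boundaries. The last column holds in (F) and, except for the hazard ratio, in (R).}
\end{table}

The probit and hazard ratio scales violate (A), because $h$ has infinitely many branches. The arcsine link $g(p)=\arcsin\sqrt p$ satisfies (A) for $n,m\ge4$ but violates (B). Its curves of effect $\xi$ and $-\xi$ lie on the same ellipse,
\[
(p-q)^2-2(p+q-2pq)\sin^2\xi+\sin^4\xi=0 .
\]
A statistic of one study whose mean vanishes at effect $\xi$ for all baselines therefore also has mean zero at effect $-\xi$.

The power links $g(p)=p^a/a$, $a\ne0$, connect the risk difference to the risk ratio and realize every case of Theorem \ref{thm:all}. Suppose $a$ is rational with denominator $r$ in lowest terms. Then (A) holds for large enough $n,m$, and the conjugates of $h(q)=q^{1-a}$ are its multiples by the $r$th roots of unity. The local boundary is $k^{1-1/(2r)}$ for odd $r$ and $k$ for even $r$. For irrational $a$ it is $k$. For instance, $p^{1/3}-q^{1/3}=t$ implies $(p-q-t^3)^3=27t^3pq$. So the cube-root difference has boundary $k^{5/6}$ with six subjects per arm, while the square-root difference has boundary $k$ at every fixed sample size.

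\section{Concluding Remarks}

Park's unbiased estimation of heterogeneity extends, with the optimal rate, to the risk difference, risk ratio and odds ratio. With bounded samples, the same rate is available only for the three families of Theorem \ref{thm:rational}. On the probit, arcsine and hazard ratio scales, no correction of Cochran's test, and no other test, can make up for small studies by their number.

These are results on rates. Our critical values come from moment inequalities and are conservative. The constant in $\Delta_k^*\asymp k$ is exponentially small when the expected counts are large, by Theorem \ref{thm:upper}. The exact constant in the threshold of Corollary \ref{cor:log} remains open, as does the case in which the ratio of the largest to the smallest risk is unbounded.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:upper}}

We first show that, for $t\in\mathcal T$ and $P\in\{Q_{it}^2,\,Q_{it}B,\,B^2\}$,
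\begin{equation}
\lambda_i^2\Var(\widehat P)\le C\big(1+\lambda_i|\nabla P(x_i,y_i)|^2\big). \label{eq:var}
\end{equation}
It suffices to bound the terms with $a+b\ge2$ in Lemma \ref{lem:var} by $C\lambda_i^{-2}$ in total. For the three standard measures, $a,b\le2$ and $P_{ab}=O(\rho^{a+b-2})$. The bound follows from $\lambda_i\ge2\rho$.

For a general link, $G$ is holomorphic and bounded inside a fixed ellipse with foci $1$ and $\kappa$, so its Chebyshev coefficients decay geometrically. Hence $|G_D-G|\le Ce^{-cD}$ on $[1,\kappa]$, and $|G_D|\le C$ within a fixed complex distance $\delta\le1$ of that interval. Cauchy's inequality gives $|P_{ab}|\le C\delta^{-a-b}$, and only $a,b\le2c_0\lambda_i$ occur. Take $c_0=\delta^2/(4\kappa)$, which also ensures $2D_i\le\min(n_i,m_i)$. Each factor $\kappa a/(\delta^2\lambda_i)$ or $\kappa b/(\delta^2\lambda_i)$ is then at most $1/2$, and also at most $C(a+b)/\lambda_i$. Using the second bound for two factors, the terms sum to at most $C\lambda_i^{-2}\sum(a+b)^22^{-a-b}$. This proves (\ref{eq:var}).

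Let $\mu(t)=ET(t)=\sumk\lambda_iQ_{it}(x_i,y_i)^2$. By (\ref{eq:var}), $\Var\,T(t)\le C(k+\mu(t))$. Under $H_0$ the true value $t_0$ has $\mu(t_0)\le Cb_k$. Chebyshev's inequality for $T(t_0)$ gives size at most $\alpha$ when $C_0$ is large.

For the power, let $t_*$ minimize $\mu$ on $\mathcal T$, with value $\mu_*$. For the standard measures, $|Q_{it}(x_i,y_i)|\asymp|\theta_i-\theta|$, where $\theta$ is the scaled effect corresponding to $t$. For a general link, $Q_{it}(x_i,y_i)=\theta_i-t+O(e^{-c\lambda_i})$. In both cases (\ref{eq:Delta}) gives $\mu_*\ge c\Delta-Cb_k$. Put $v=t-t_*$ and $N=\sumk\lambda_iB(x_i,y_i)^2\asymp\sumk\lambda_i$. Since $\mu$ is quadratic and $\mathcal T$ is an interval,
\[
\mu(t)\ge\mu_*+Nv^2\qquad(t\in\mathcal T).
\]
The identity $Q_{it}=Q_{it_*}-vB$ gives $T(t)-\mu(t)=Z_0-2vZ_1+v^2Z_2$, where the $Z_j$ are centered and do not depend on $t$. By (\ref{eq:var}), $\Var Z_0\le C(k+\mu_*)$ and $\Var Z_1,\Var Z_2\le C(k+N)$. Also $|v|\le C$. So with probability at least $1-\beta$, simultaneously for all $t$,
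\[
|T(t)-\mu(t)|\le C\big(\sqrt k+\sqrt{\mu_*}+|v|\sqrt N\big)\le C'\sqrt k+\mu_*/2+Nv^2 .
\]
On this event $\min_tT(t)\ge\mu_*/2-C'\sqrt k$. The test therefore rejects once $\Delta\ge C(\sqrt k+b_k)$. \qed

\section{Proof of Lemma \ref{lem:prior}}

1. Write $\gamma=\gamma(V)$, so that $\gamma\le\max_SF\le4K^2$. Since $V$ contains the constants,
\[
\gamma=\inf_{P\in V}\ \max_{\Pi_0,\Pi_1}\Big\{\int(F-P)\,d\Pi_1+\int P\,d\Pi_0\Big\},
\]
where $\Pi_0$ and $\Pi_1$ range over probability measures on $\Gamma$ and $S$. The expression is affine and continuous in each argument, and the pairs of measures form a weakly compact convex set. The minimax theorem (Sion (1958)) allows us to exchange the infimum and maximum. The infimum over $P$ is $-\infty$ unless the measures agree on $V$. Hence there are $\Pi_0,\Pi_1$ that agree on $V$ and satisfy $\int F\,d\Pi_1=\gamma$.

For $j=0,1$, draw $z_i=(x_i,y_i)$, $i\in\mathcal J$, independently from $(\delta_{z_*}+\Pi_j)/2$, and put $z_i=z_*$ otherwise. The prior with $j=0$ is supported on $H_0$. Under it, each study has density at least $1/2$ relative to its law at $z_*$. The $\chi^2$ divergence between the two mixtures for one study is thus at most
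\[
\tfrac12\Big\|\int L_{i,z}\,d(\Pi_1-\Pi_0)(z)\Big\|^2\le2e(V)^2 .
\]
For all the data it is at most $e^{2c_1}-1$.

Under the prior with $j=1$, the sum $\sum_{\mathcal J}\lambda_iF(z_i)$ has mean $\gamma W/2$ and variance at most $2K^2\Lambda\gamma W$. The sum $\sum_{\mathcal J}\lambda_i1\{z_i=z_*\}$ has mean at least $W/2$ and variance at most $\Lambda W/4$. With probability at least $1-Cc_1$, these sums are at least $\gamma W/4$ and $W/4$ respectively. On that event, for every $\theta$,
\[
c\eta^2\gamma W\le\sum_{\mathcal J}\lambda_i(\theta_i-\eta)^2
\le2\sum_{\mathcal J}\lambda_i(\theta_i-\theta)^2+2W(\theta-\eta)^2
\le10\sum_{\mathcal J}\lambda_i(\theta_i-\theta)^2 .
\]
The first step uses $(\theta_i-\eta)^2\ge c\eta^2F(z_i)$, and the last uses the studies at $z_*$. By (\ref{eq:Delta}), $\Delta\ge c\eta^2\gamma W$. A test of size $\alpha$ with power $1-\beta$ at all such parameters would give $(1-\beta)(1-Cc_1)\le\alpha+(e^{2c_1}-1)^{1/2}$. This is false for small $c_1$.

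2. The likelihood ratio is a polynomial in $(x,y)$. For complex $x,y$, direct calculation gives
\[
\|L_{i,z}\|^2=\Big(1+\frac{\rho|x-x_*|^2}{x_*(1-\rho x_*)}\Big)^{n_i}\Big(1+\frac{\rho|y-y_*|^2}{y_*(1-\rho y_*)}\Big)^{m_i}.
\]
Expand $L_{i,z}=\sum L_{aj}y^a(x-y)^j$. Cauchy's formula on $|y|=R\ge\kappa$, $|x-y|=1$ gives $\|L_{aj}\|\le e^{C\Lambda R^2}R^{-a}$. On $S$ we have $|y|\le\kappa$ and $|x-y|\le K\eta\le1/2$. Sum the terms with $j\ge J$ using $R=2\kappa$, and those with $a>D$ using $R=\kappa e^u$. There are none of the latter when $D\ge n_i+m_i$. \qed

\section{Proof of Lemma \ref{lem:branch}}

After shrinking the discs slightly, the flow of each local branch of $H$ exists for a fixed short time. These flows agree on overlaps by uniqueness. Thus $s_\eta$ continues along the chains, with $s_\eta=H+O(\eta)$ throughout. For $\eta\le c\sigma$, its continuations $s_1,\ldots,s_r$ are bounded and separated by $\sigma/2$ on a closed disc $\mathcal D$ inside the final disc.

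Write $P\in V_{D,2r}$ as $P(y,s)=\sum_{j<2r}a_j(y)s^j$ with $\deg a_j\le D$. Put
\[
N_0=\max_j\max_{\mathcal D}|a_j|,\qquad N=\max_S|P|,\qquad \zeta=\max_\Gamma(|P|+|\partial_sP|).
\]
By the growth bound for polynomials, $|a_j|\le C^DN_0$ on any fixed bounded set. So $N\le C^{D+1}N_0$. Likewise $P(y,s_\eta(y))$ and $\partial_sP(y,s_\eta(y))$ are bounded by $C^{D+1}N_0$ along the chains.

We use the two-constants theorem in the following form. If a function holomorphic along a fixed chain of discs is bounded by $B$ there, and by $\zeta\le B$ on a fixed real interval in the first disc, then it is bounded by $\zeta^\omega B^{1-\omega}$ on $\mathcal D$. The exponent $\omega\in(0,1)$ depends only on the geometry. Consequently, for $y\in\mathcal D$ and $1\le l\le r$,
\[
|P(y,s_l(y))|+|\partial_sP(y,s_l(y))|\le2\zeta^\omega(C^{D+1}N_0)^{1-\omega}.
\]
These $2r$ values determine the coefficients $a_j(y)$ by Hermite interpolation. The determinant of the system has modulus $\prod_{l<l'}|s_l-s_{l'}|^4$. Cramer's rule gives $N_0\le C\sigma^{-C}\zeta^\omega(C^{D+1}N_0)^{1-\omega}$. Solving for $N_0$ and enlarging $C$, we obtain
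\begin{equation}
N\le C^{D+1}\sigma^{-C}\zeta. \label{eq:prop}
\end{equation}

Now suppose $P\le0$ on $\Gamma$ and $P\ge F-\gamma$ on $S$, with $0<\gamma\le1/2$. Taking $s=s_\eta+1$ shows $N\ge1/2$. For fixed $y$, the polynomial $P+\gamma$ is nonnegative on $|s-s_\eta|\le1$ and is at most $\gamma$ at $s_\eta$. Its second derivative there is at most $CN$ in modulus, since its degree is less than $2r$. Taylor's formula at $s_\eta\pm\sqrt{\gamma/N}$ gives $|\partial_sP|\le C\sqrt{\gamma N}$ on $\Gamma$. Hence $\zeta\le C\sqrt{\gamma N}$. Inserting this into (\ref{eq:prop}) and using $N\ge1/2$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:lower}}

1. We use the standard prior with random signs (Ingster and Suslina (2003)). Under the null, all scaled risks equal $y_0=(1+\kappa)/2$. Under the alternative, the smaller arm of study $i$ has scaled risk $y_0\pm\delta_i$, with independent fair signs and $\delta_i^2=c_2/(\lambda_i\sqrt k)\le c_2$. The second moment of the likelihood ratio is at most $\prod_i\cosh(C\lambda_i\delta_i^2)\le\exp(Cc_2^2)$.

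We have $H(y_0)\theta_i=\pm\delta_i+O(\delta_i^2)$. The right side of (\ref{eq:Delta}) is a squared seminorm. At the vector $(\pm\delta_i)$ it equals
\[
c_2\sqrt k-\Big(\sumk\pm\lambda_i\delta_i\Big)^2\Big/\sumk\lambda_i ,
\]
and the subtracted term has mean $c_2/\sqrt k$. At the vector of remainders it is at most $Cc_2^2\sqrt k$. For small $c_2$, therefore, $\Delta\ge c\sqrt k$ with probability tending to one. We conclude as in Lemma \ref{lem:prior}.

2. We only use that $H$ has $r$ branches separated by $\sigma=k^{-o(1)}$, uniformly bounded on fixed chains. Fix $0<\tau<\min(1/4,\epsilon/3)$, and put
\[
\eta=k^{-1/(4r)-\tau},\qquad D=\lfloor\delta\log k\rfloor,\qquad u=1/\delta,\qquad\mathcal J=\{i:\lambda_i\le c_3\log k\}.
\]
First choose $\delta\le1$ so small that Lemma \ref{lem:branch} gives $\gamma(V_{D,2r})\ge k^{-\tau}$. We may take $\Lambda=Cc_3\log k$. Next choose $c_3$ so small that $\exp(C\Lambda e^{2u})\le k^\tau$. Part 2 of Lemma \ref{lem:prior} gives
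\[
e(V_{D,2r})\le Ck^\tau\big(k^{-1/2-2r\tau}+k^{-1}\big)=o(k^{-1/2}).
\]
If $W\ge\sqrt k$, part 1 of that lemma yields $\Delta_k^*\ge ck^{-1/(2r)-3\tau}W$. If $W<\sqrt k$, the same bound follows from $\Delta_k^*\ge c\sqrt k$. Finally, $\sumk\lambda_ie^{-2\lambda_i/c_3}\le W+1$.

3. For the complementary log-log link, each circuit around $q=1$ gives a new branch of $h(q)=-(1-q)\log(1-q)$. Apply part 2 with $r$ large.

For the probit link, $hh''=-1$. With $t=-\Phi^{-1}(\rho)$ and $\sigma=\{\rho/h(\rho)\}^2$, this gives
\[
H''=-\sigma/H,\qquad H(1)=1,\qquad H'(1)=t\sqrt\sigma=:1+b .
\]
The Mills ratio bounds $t/(1+t^2)\le\sqrt\sigma\le1/t$ show that $\sigma\asymp1/\log(1/\rho)$ and $b=O(\sigma)$ as $\rho\to0$. At $\sigma=b=0$ the solution is $H(y)=y$. Near any fixed path from $1$ that avoids $0$, the solution depends analytically on $(\sigma,b)$, so
\begin{equation}
H(y)=y+b(y-1)-\sigma(y\log y-y+1)+O(\sigma^2). \label{eq:probit}
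\end{equation}
Each circuit around $0$ changes $H$ by $-2\pi\sqrt{-1}\,\sigma y+O(\sigma^2)$. For any fixed $r$ and small $\rho$, we get $r$ branches separated by $\sigma$ near $y=1$. The proof of part 2 now applies in (R). In (F), first continue $h$ along the real axis to a sufficiently small risk, and then use the same circuits.

For the arcsine link, let $\xi=\eta\rho/h(\rho)$ and $v=\{y/(1-\rho y)\}^{1/2}$. On $\Gamma$,
\[
y=\frac{v^2}{1+\rho v^2},\qquad x=\frac{(v\cos\xi+\rho^{-1/2}\sin\xi)^2}{1+\rho v^2},
\]
and $v$ runs over an interval of length at least $c$ in $[0,C]$. For $P\in V_{D,D}$, the function $(1+\rho v^2)^{2D}P$ is a polynomial in $v$ of degree at most $4D$. Replacing $v$ by $-v$ gives a point $z_0\in S$ of scaled effect $-\eta$, so $F(z_0)\ge c$. Chebyshev's bound for a polynomial outside an interval gives $|P(z_0)|\le C^D\max_\Gamma|P|$. If $P$ is admissible for $\gamma$ in the definition of $\gamma(V)$, then $c-\gamma\le C^D\gamma$. Thus $\gamma(V_{D,D})\ge C^{-D-1}$, uniformly in small $\eta$.

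Choose $\delta,D,u,c_3$ as in part 2, and take a small constant $\eta\le e^{-u}/K$. Then $\gamma(V_{D,D})\ge k^{-\tau}$ and $e(V_{D,D})\le Ck^{\tau-1}$. We obtain $\Delta_k^*\ge ck^{-\tau}W$ and finish as before. \qed

\section{Proof of Theorem \ref{thm:all}}

Let $V^0$ be the space of polynomials of degree at most $n$ in $x$ and $m$ in $y$. Then $e(V^0)=0$. Lemma \ref{lem:prior}, applied to all the studies, shows that
\begin{equation}
\gamma(V^0)>0\ \mbox{ for some small fixed }\eta\quad\Longrightarrow\quad\Delta_k^*\asymp k. \label{eq:floor}
\end{equation}

{\it Step 1: the case where (A) fails.} Choose a small $\eta$ whose curve has no polynomial of the kind required in (A). Suppose $\gamma(V^0)=0$. Take admissible polynomials with $\gamma\to0$. Their maximum moduli on $S$ are eventually at least $1/2$. Normalizing and passing to a limit gives a nonzero $P\in V^0$ with $P\ge0$ on $S$ and $P=0$ on $\Gamma$. In particular $\partial_xP=0$ on $\Gamma$.

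Since $\Gamma$ is an analytic arc, some irreducible real factor $Q$ of $P$ vanishes on it. This factor involves $x$. So $\partial_xQ$ is coprime to $Q$ and has only finitely many zeros on $\Gamma$. Writing $P=QP_1$ and differentiating shows that $P_1$ vanishes on $\Gamma$. Hence $Q^2$ divides $P$, and $Q$ has degrees at most $n/2$ and $m/2$. By analyticity $Q$ vanishes on the whole curve, a contradiction. Part 1 follows from (\ref{eq:floor}).

From now on assume (A). Write $\varphi_\xi(q)=g^{-1}(g(q)+\xi)$ for the flow of $h$.

{\it Step 2: an analytic family of equations.} Let $\KK$ be the field of real meromorphic germs in $\xi$ at $0$. Consider the functions $\varphi_\xi(q)^aq^b$, with $a\le n/2$ and $b\le m/2$, on a compact interval. Their Gram determinant is analytic in $\xi$. It vanishes for small $\xi>0$, hence identically. A kernel vector over $\KK$ gives a nonzero $Q\in\KK[p,q]$ with these degree bounds and
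\begin{equation}
Q(\xi;\varphi_\xi(q),q)\equiv0. \label{eq:Q}
\end{equation}
Pass to an irreducible factor satisfying (\ref{eq:Q}). Multiply by a power of $\xi$ so that the coefficients are analytic and $Q(0;\cdot,\cdot)\ne0$. Every element of $\KK[p,q]$ satisfying (\ref{eq:Q}) is a multiple of $Q$. Otherwise its resultant with $Q$ in $p$ would be a nonzero element of $\KK[q]$ that vanishes identically.

The lowest nonzero coefficient in the expansion of $Q(\xi;q+\xi s,q)$ in powers of $\xi$ is a polynomial in $(s,q)$. Since $(\varphi_\xi(q)-q)/\xi\to h(q)$, it vanishes at $s=h(q)$. Thus $h$ is algebraic. As $h$ is real, its minimal polynomial over $\CC(q)$ is real, so $M$ is irreducible over $\CC$.

Write $Q(0;p,q)=(p-q)^\nu\widetilde Q(p,q)$ with $\widetilde Q(q,q)\not\equiv0$. We exclude the finitely many $q_0$ at which $\widetilde Q(q,q)$, the leading coefficient of $M$, or the discriminant of $M$ vanishes. Near any other $q_0$, the roots $h_1=h,h_2,\ldots,h_r$ of $M$ are holomorphic and distinct, and all are continuations of $h$. A root that is real at $q_0$ stays real at nearby real points. Nonreal roots come in pairs, so (B) makes $r$ odd. Let $\varphi^j_\xi$ be the flow of $h_j$. As in the proof of Lemma \ref{lem:branch}, for small $\xi$ it is an analytic continuation of $\varphi_\xi$.

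{\it Step 3: the case where (B) fails.} Let $h_2$ be real on $I$. Take $K$ large and $\eta$ small and fixed. The rescaled graph of $\varphi^2_\xi$, with $\xi=\eta\rho/h(\rho)$, contains a point $z_0\in S\setminus\Gamma$. By continuation, every polynomial vanishing on $\Gamma$ vanishes at $z_0$. Since $V^0$ has finite dimension, $|P(z_0)|\le C\max_\Gamma|P|$ on $V^0$. So $\gamma(V^0)\ge F(z_0)/(1+C)>0$, and (\ref{eq:floor}) applies.

{\it Step 4: the lower bound under (B).} Take $D=n+m$, $J=2r$ and $\eta=c_4k^{-1/(4r)}$. Lemma \ref{lem:branch} gives $\gamma(V_{D,J})\ge c$, and Lemma \ref{lem:prior} gives $ke(V_{D,J})^2\le Cc_4^{4r}$. For small $c_4$ we obtain $\Delta_k^*\ge c\eta^2k\ge ck^{1-1/(2r)}$.

{\it Step 5: factorization of $Q$.} By continuation, each $\varphi^j$ satisfies (\ref{eq:Q}). These functions are distinct, so successive division gives
\begin{equation}
Q(\xi;p,q)=U(\xi;p,q)\prod_{j=1}^r\big(p-\varphi^j_\xi(q)\big) \label{eq:factor}
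\end{equation}
with $U$ holomorphic near $(0;q_0,q_0)$. In particular $\nu\ge r$. We claim that $\nu\le r$. This will give $U(0;q_0,q_0)=\widetilde Q(q_0,q_0)\ne0$.

Differentiating (\ref{eq:Q}) gives $\partial_\xi Q+h(p)\partial_pQ=0$ at $p=\varphi_\xi(q)$. Hence the polynomial
\[
(\partial_pQ)^r\,M\big(-\partial_\xi Q/\partial_pQ,\ p\big)
\]
satisfies (\ref{eq:Q}) and is a multiple of $Q$. Fix a real $q$ near $q_0$ at which the leading coefficient and discriminant of $Q$ in $p$ are not identically zero in $\xi$. This excludes only finitely many $q$. By Rouch\'e's theorem, $\nu$ roots of $Q(\xi;\cdot,q)$ tend to $q$ as $\xi\downarrow0$. For small $\xi>0$ they are simple, so each is a differentiable function $\psi(\xi)$ with $\psi'=-\partial_\xi Q/\partial_pQ$. The divisibility just proved gives $M(\psi',\psi)=0$. Therefore $\psi'=h_j(\psi)$, with $j$ constant by continuity. Since $\psi(0+)=q$, uniqueness for this differential equation gives $\psi(\xi)=\varphi^j_\xi(q)$. There are only $r$ such functions, which proves the claim.

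{\it Step 6: the upper bound under (B).} Let $I$ lie in a small neighborhood of $q_0$, and let $\ell$ be the length of $g(I)$. Then $|\xi_i|\le\ell$ and $p_i=\varphi_{\xi_i}(q_i)$. For $|\xi|\le\ell$, the first factor of the product in (\ref{eq:factor}) has modulus at least $c|\xi_i-\xi|$ at $(p_i,q_i)$. For $j\ge2$,
\[
p_i-\varphi^j_\xi(q_i)=\xi_ih(q_0)-\xi h_j(q_0)+o(|\xi_i|+|\xi|),
\]
uniformly as the neighborhood shrinks. Here $h(q_0)>0$ and $h_j(q_0)$ is not real. So this factor has modulus at least $c(|\xi_i|+|\xi|)\ge c|\xi_i-\xi|$. By Step 5 and Jensen's inequality,
\begin{equation}
\sumk Q(\xi;p_i,q_i)^2\ge c\sumk|\xi_i-\xi|^{2r}\ge ck^{1-r}\Delta^r. \label{eq:signal}
\end{equation}
The polynomial $Q^2$ has degrees at most $n$ and $m$. Let $T(\xi)$ be the unbiased estimator of the left side from Lemma \ref{lem:var}. Then $T(\xi)-ET(\xi)$ is a combination, with bounded coefficients, of finitely many sums of bounded independent centered variables that do not involve $\xi$. So for a suitable $C_1$,
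\[
\sup_{|\xi|\le\ell}|T(\xi)-ET(\xi)|\le C_1\sqrt k
\]
with probability at least $1-\min(\alpha,\beta)$. Reject when $\min_{|\xi|\le\ell}T(\xi)>C_1\sqrt k$. The size is at most $\alpha$ by (\ref{eq:Q}). By (\ref{eq:signal}), the power is at least $1-\beta$ when $\Delta\ge Ck^{1-1/(2r)}$. \qed

\section{Proof of Theorem \ref{thm:rational}}

In the three cases $h$ is rational. For small $\xi$, the curve of effect $\xi$ satisfies, for a constant $t$,
\[
R(p)-R(q)=t,\qquad R(p)=tR(q)\qquad\mbox{or}\qquad R(p)-R(q)=t\{1+R(p)R(q)\}.
\]
Clearing denominators gives (A).

Conversely, assume (A) and $r=1$. We first find the form of $g$, by a residue argument like that of Rosenlicht (1974). Let $a_1,\ldots,a_L$ be a basis of the additive group generated by the residues of $g'$. Partial fractions give
\[
g'=v'+\sum_{l=1}^La_l\frac{u_l'}{u_l}
\]
with rational $v$ and nonconstant rational $u_l$. If $L=0$, then $g$ is a real rational function, and we put $u=R=g$.

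Suppose $L\ge1$. Let $\mathcal X_\xi$ be the compact Riemann surface of the irreducible algebraic curve containing the graph of $\varphi_\xi$. On it, $g'(p)\,dp=g'(q)\,dq$. Taking residues at any point gives $\sum_la_l\,\mathrm{ord}\{u_l(p)/u_l(q)\}=0$. The $a_l$ are independent over the integers, so $u_1(p)/u_1(q)$ has no zeros or poles and is constant. Thus $u_1(\varphi_\xi(q))/u_1(q)$ does not depend on $q$. Differentiating at $\xi=0$ shows that $hu_1'/u_1$ is a nonzero constant. We may therefore write
\[
g'=a\,u'/u,\qquad u=\prod_z(q-z)^{e_z},
\]
with $a\in\CC\setminus\{0\}$ and integers $e_z$ whose greatest common divisor is one. Since $g'$ is real, $ae_{\bar z}=\bar ae_z$. So $\bar a/a$ is rational and equals $\pm1$. If $a$ is real, then $u$ is real and we put $R=u$. If $a$ is imaginary, then $e_{\bar z}=-e_z$. In that case $u=(1+\sqrt{-1}R)/(1-\sqrt{-1}R)$ for a real rational $R$, which gives the third form. In all cases $\deg R=\deg u=:d$.

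We bound $d$ by a ramification argument familiar from the study of curves with separated variables (see Fried (1973)). On $\mathcal X_\xi$ put $z=u(p)$. Then $z=\chi(u(q))$, where $\chi(z)=z+\xi$ if $L=0$ and $\chi(z)=e^{\xi/a}z$ otherwise. Let $\mathcal B$ be the finite set of critical values of $u$. The extension $\CC(p)/\CC(z)$ has degree $d$ and is unramified outside $\mathcal B$. The Galois closure $\mathbb L$ of $\CC(q)/\CC(z)$ is unramified outside $\chi(\mathcal B)$. For small $\xi>0$, the set $\mathcal B\cap\chi(\mathcal B)$ lies in $\{\infty\}$ if $L=0$, and in $\{0,\infty\}$ otherwise.

The field $\CC(p)\cap\mathbb L$ is unramified outside this set. The plane has no nontrivial connected cover, and the finite connected covers of the punctured plane are given by roots of $z$. So $\CC(p)\cap\mathbb L$ equals $\CC(z)$ if $L=0$, and $\CC(z^{1/e})$ for some $e\ge1$ otherwise. In the latter case $u$ is an $e$th power, which forces $e=1$. Since $\mathbb L/\CC(z)$ is Galois, it follows that $[\mathbb L(p):\mathbb L]=d$. Every nonzero polynomial vanishing on the curve therefore has degree at least $d$ in $p$. By symmetry the same holds in $q$. Now (A) gives $2d\le\min(n,m)$.

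For any other link, either (A) fails or $r\ge2$. By Theorem \ref{thm:all}, every $I$ then contains an interval on which the boundary is $k$, or $k^{1-1/(2r)}$ with $r\ge3$. This gives the last assertion. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bonhomme, S. (2012). Functional differencing. {\it Econometrica} 80, 1337--1385.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39, 1012--1041.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. {\it Econometrica} 78, 159--168.
\item Cochran, W. G. (1954). The combination of estimates from different experiments. {\it Biometrics} 10, 101--129.
\item Davezies, L., D'Haultf{\oe}uille, X. and Mugnier, M. (2020). Fixed effects binary choice models with three or more periods. arXiv:2009.08108.
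\item Ding, P. and VanderWeele, T. J. (2015). The differential geometry of homogeneity spaces across effect scales. arXiv:1510.08534.
\item Fried, M. (1973). The field of definition of function fields and a problem in the reducibility of polynomials in two variables. {\it Illinois J. Math.} 17, 128--146.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models.} Springer.
\item Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.
\item Liang, K.-Y. and Self, S. G. (1985). Tests for homogeneity of odds ratio when the data are sparse. {\it Biometrika} 72, 353--358.
\item Lipsitz, S. R., Dear, K. B. G., Laird, N. M. and Molenberghs, G. (1998). Tests for homogeneity of the risk difference when data are sparse. {\it Biometrics} 54, 148--160.
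\item Lui, K.-J. and Kelly, C. (2000). Tests for homogeneity of the risk ratio in a series of $2\times2$ tables. {\it Stat. Med.} 19, 2919--2932.
\item McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
\item Park, J. (2017). Testing homogeneity of proportions from sparse binomial data with a large number of groups. arXiv:1712.03317.
\item Park, J. and Gauran, I. I. (2018). Testing the homogeneity of risk differences with sparse count data. arXiv:1803.05544.
\item Poole, C., Shrier, I. and VanderWeele, T. J. (2015). Is the risk difference really a more heterogeneous measure? {\it Epidemiology} 26, 714--718.
\item Rosenlicht, M. (1974). The nonminimality of the differential closure. {\it Pacific J. Math.} 52, 529--537.
\item R\"ucker, G., Schwarzer, G., Carpenter, J. and Olkin, I. (2009). Why add anything to nothing? The arcsine difference as a measure of treatment effect in meta-analysis with zero cells. {\it Stat. Med.} 28, 721--738.
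\item Sion, M. (1958). On general minimax theorems. {\it Pacific J. Math.} 8, 171--176.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} 62, 3702--3720.
\end{list}}

\end{document}
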